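# Posterior Sampling Is Nearly Minimax Optimal for Infinite-Horizon MDPs with Independently Uncertain Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

A stochastic bounded-parameter Markov decision process (SBMDP) gives intervals for the parameters of an MDP and a probability distribution on them. Its policies can be compared by their worst, average and best case values, and by their expected value when the true MDP is drawn once from the distribution.

Consider $n$ states, $m$ actions, rewards in $[0,1]$ and effective horizon $H=1/(1-\gamma)$. Let $D$ be one plus the expected span of the optimal value vector. If the parameters of different states are independent, we show that a posterior sampling policy loses only $O(\sqrt{DnmH}\,\log(nmH))$ in expectation against a decision maker who knows the true MDP. The bound needs no resets, has no lower-order term, and allows any distribution within each state. It is optimal up to the logarithm. For arbitrary dependence and bounded span, it holds with an additional term $\tilde O(Dn^2m)$.

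With independent states and span bounded throughout the intervals, one history-dependent policy comes within $\tilde O(\sqrt{DnmH})$ of the optimum in all four objectives at once.

## 1 Introduction

The parameters of a Markov decision process (MDP) are rarely known exactly. Bounded-parameter MDPs [2] replace them by intervals. Scheftelowitsch, Buchholz, Hashemi and Hermanns [1] add a distribution on the intervals and look for policies that do well in the worst case, in the best case, and in the MDP with averaged parameters. Among pure policies these goals conflict, so they compute a Pareto frontier. They close with the *stochastic multi-scenario problem*, which is to maximize the expected value of a policy when the true MDP is drawn from the distribution.

An upper bound for that problem is the expected value obtained by someone who is told the true MDP. How close to it can a policy come? And must the other three objectives be given up to get there? We answer both questions up to logarithmic factors when different states have independent parameters. The policy we use follows a sequence of pure policies, each optimal for a draw from the current posterior.

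**Related work.** For finitely many scenarios, optimizing a weighted sum of values over stationary policies is NP-hard [3]. With history-dependent policies the problem is one of Bayesian reinforcement learning, where posterior sampling is a standard method [4, 5]. For episodic models, Osband and Van Roy [6] obtain a $\sqrt n$ dependence under independent Dirichlet priors, and Goo and Hong [7] obtain the minimax leading rate under arbitrary priors.

Less is known for a system that is never reset, where the episodic argument breaks down [8]. Ouyang et al. [9] prove Bayesian regret $\tilde O(Dn\sqrt{mT})$ over $T$ steps, with $D$ an almost sure bound on the span. The bound in [10] is also linear in $n$. The minimax lower bound has order $\sqrt{DnmT}$ [11], which leaves a gap of $\sqrt{Dn}$.

Optimistic algorithms reach the minimax leading term [12, 13], with the stronger guarantee that it holds for every MDP. Their bounds contain further terms that are superlinear in $n$, so the rate applies only after a long burn-in. Zhang et al. [14] remove the burn-in for episodic models with a separate transition matrix at each step. We know of no earlier bound with the optimal rate and no burn-in for a time-homogeneous model without resets.

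We use several known ideas: the exchangeability of the true and sampled models [5], absorbing states as a decoupling device [15], total variance bounds [16, 17], phases with two stopping criteria [9], and a fallback to a worst case policy [18].

**Our Contribution.** First, we bound the loss of posterior sampling by $\tilde O(\sqrt{DnmH})$ at every horizon, for independent or weakly dependent states (Theorem 1). Only the *expected* span enters. For such distributions and known $T$, this closes the gap above (Corollary 1). The main new step is to splice one state of the true MDP into the sampled MDP. The spliced MDP is again a posterior sample, and this removes the difficulty caused by adaptive data collection (Lemma 1).

Second, for arbitrary distributions with bounded span, we obtain the same leading term plus $\tilde O(Dn^2m)$ (Theorem 2).

Third, under weak dependence and bounded span, we give one policy that is near-optimal in all four objectives (Theorem 3).

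Finally, we prove a matching lower bound that uses only independent parameters (Theorem 4).

## 2 Mathematical Preliminaries

The span of a vector is $\mathrm{sp}(w)=\max_s w(s)-\min_s w(s)$. We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$. The discount factor is $\gamma\in[0,1)$, and
$$H=\frac1{1-\gamma},\qquad \ell=\ln(8nmH).$$

**Definition 1 (SBMDP [1]).** An MDP $M$ with states $S=[n]$ and actions $A=[m]$ assigns to each pair $x=(s,a)$ a *row* $\theta_x=(r_x,p_x)$. Here $r_x\in[0,1]$ is a reward and $p_x$ is a distribution on $S$. An SBMDP gives a closed interval for each of these numbers, and a distribution $Pr$ on the set $\mathcal M$ of MDPs that respect the intervals.

A policy $f$ may randomize and may depend on the states, actions and rewards seen so far. It is *pure* if it is stationary and deterministic. Its discounted value vector in $M$ is $v_M^{(f)}$, and $v_M$ is the optimal value vector. All values lie in $[0,H]$.

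The vectors $v_\downarrow^{(f)}$ and $v_\uparrow^{(f)}$ are the least and greatest values of $f$ when an opponent picks a row within the intervals anew at every step. The average MDP $\overline M$ has the mean parameters, and $\overline v^{(f)}=v^{(f)}_{\overline M}$. The optima of these three objectives are $v_\downarrow$, $v_\uparrow$ and $\overline v$. We use three facts from [2]:

- a pure policy $\pi_\downarrow$ guarantees $v_\downarrow$;
- $v_\downarrow\le v_M$ for every $M\in\mathcal M$;
- $v_\downarrow=v_{M_\downarrow}$ and $v_\uparrow=v_{M_\uparrow}$ for some $M_\downarrow,M_\uparrow\in\mathcal M$.

**Definition 2 (Loss and span).** Put $D_M=1+\mathrm{sp}(v_M)$ and
$$\mathrm{loss}(f)=\max_{s\in S}\ \mathbb E_{M\sim Pr}\big[v_M(s)-v_M^{(f)}(s)\big].$$

A policy with loss $\varepsilon$ solves the stochastic multi-scenario problem within $\varepsilon$ from every state. We always have $D_M\le 2H$. If each state can be reached from each other in at most $d$ expected steps, then $D_M\le 1+d$ for all $\gamma$.

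**Definition 3 (Dependence).** Let $\theta_s$ collect the rows of state $s$, and $\theta_{-s}$ all other rows. The distribution $Pr$ has *dependence at most $I$* if, for every $s$, it is at most $e^I$ times the product of the marginal laws of $\theta_s$ and $\theta_{-s}$.

This quantity is a max-information [19]. Independent states give $I=0$, however the actions within a state are correlated. If $k$ distributions have dependence at most $I$, their uniform mixture has dependence at most $I+\ln k$. To see this, expand the product of the mixture's marginals and keep the diagonal terms.

Following [20], our algorithms replace each observed reward by a coin $b\in\{0,1\}$ with that mean. The *outcome* of a step is $o=(b,s')$, where $s'$ is the next state, so a row is a distribution on $2n$ outcomes. For a function $Y$ of the outcome, $\theta Y$ and $\sigma_\theta(Y)$ denote its mean and standard deviation under the row $\theta$. For a vector $w$, put
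$$Y_w(b,s')=b+\gamma w(s').$$
Then $\theta Y_w=r+\gamma\,p\cdot w$ and $\sigma_\theta(Y_w)^2\le\frac14+\mathrm{Var}_p(w)$. The range of $Y_w$ has length at most $1+\mathrm{sp}(w)$.

## 3 Computation of Near-Optimal Policies

Learning a whole row takes a number of observations that grows with $n$. A policy, however, needs only the mean of one function under that row. The obstacle is that this function comes from the sampled MDP, so it depends on the same data as the row. The data of the row also influence which other rows have been explored. The following lemma shows that, for independent states, these dependencies cost only a logarithm. All proofs are in the appendix.

**Lemma 1.** *Let $Pr$ have dependence at most $I$, let $T\ge1$ be an integer, and put $L=2I+5\ln(8nmHT)$. Draw $M\sim Pr$. Run any procedure that chooses its actions and its stopping time from earlier outcomes and its own randomness. Let $N(x)$ count the plays of $x$. When the procedure stops, draw $M'$, with rows $\theta'_x$, from the posterior, and put $Y=Y_{v_{M'}}$. The probability that it stops after fewer than $T$ steps and that*
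$$|\theta'_xY-\theta_xY|\le 4\,\sigma_{\theta_x}(Y)\sqrt{\frac{L}{N(x)+1}}+\frac{12\,L\,D_{M'}}{N(x)+1}\tag{1}$$
*fails for some $x$ is at most $H^{-2}$.*

This leads to Algorithm 1. A phase ends after $\tau$ steps, or earlier if it has gathered enough new data.

> **Algorithm 1** (posterior sampling with phase length $\tau$)
>
> For phases $k=1,2,\dots$:
> 1. Draw $M_k$ from the posterior given all outcomes so far, and compute an optimal pure policy $\pi_k$ of $M_k$.
> 2. Let $N_k(x)$ be the number of plays of $x$ before this phase. Set $u\leftarrow0$.
> 3. Follow $\pi_k$. After each play of a pair $x$, set $u\leftarrow u+1/(N_k(x)+1)$.
> 4. End the phase when it has lasted $\tau$ steps or $u\ge1$.

On histories that have probability zero under $Pr$, the algorithm may act arbitrarily.

**Theorem 1.** *Let $Pr$ have dependence at most $I$, and let $\mathbb E D_M\le D$. For every $\gamma\in[0,1)$, Algorithm 1 with $\tau=\lceil\sqrt{(1+I)DH/(nm)}\,\rceil$ satisfies*
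$$\mathrm{loss}\ \lesssim\ \ell\sqrt{(1+I)\,D\,nm\,H}.$$

For independent states, the loss is thus a small fraction of $H$ as soon as $H$ is a large multiple of $\ell^2Dnm$. That amounts to about $\ell^2D$ observations per row, which can be far fewer than the number of successors of the row.

Each phase needs one exact posterior draw and the solution of one ordinary MDP. The draw is easy, for example, for independent rows with finitely supported distributions, or with Dirichlet transitions and Beta rewards.

Without a bound on the dependence, the leading term stays the same.

**Theorem 2.** *Let $Pr$ be arbitrary, with $D_M\le D$ almost surely. Algorithm 1 with $\tau=\lceil\sqrt{DH/(nm)}\,\rceil$ satisfies*
$$\mathrm{loss}\ \lesssim\ \ell\sqrt{D\,nm\,H}+\ell^2D\,n^2m .$$

Both theorems carry over to the average reward criterion.

**Corollary 1.** *Suppose that $M$ is almost surely weakly communicating, with optimal gain $g_M$ and bias $h_M$. Suppose also that $Pr$ has dependence at most $I$ and $\mathbb E[1+2\,\mathrm{sp}(h_M)]\le D$. Given $T$, run Algorithm 1 with $\gamma=1-1/T$ and the $\tau$ of Theorem 1. Then*
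$$\mathbb E\Big[Tg_M-\sum_{t<T}r_t\Big]\lesssim \ln(8nmT)\sqrt{(1+I)\,D\,nm\,T}.$$
*For arbitrary $Pr$ with $1+2\,\mathrm{sp}(h_M)\le D$ almost surely, the $\tau$ and the bound of Theorem 2 apply instead, with $H=T$.*

We now return to the objectives of [1]. The average and best cases can be handled by adding them to the distribution. The worst case cannot, because the opponent need not behave like any fixed MDP. It is handled by monitoring the rewards.

> **Algorithm 2** (guarded posterior sampling with tolerance $B$)
>
> 1. Run Algorithm 1 for the uniform mixture $Pr'$ of $Pr$ and the point masses at $\overline M$ and $M_\uparrow$.
> 2. After $j$ steps, compute $\Phi_j=\sum_{t<j}\gamma^tb_t+\gamma^jv_\downarrow(s_j)-v_\downarrow(s_0)$.
> 3. As soon as $\Phi_j<-B$, switch to $\pi_\downarrow$ for good.

**Theorem 3.** *There is an absolute constant $C$ with the following property. Let $Pr$ have dependence at most $I$, and let $D_M\le D$ for all $M\in\mathcal M$. Let $f$ be Algorithm 2 with*
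$$\tau=\Big\lceil\sqrt{(3+I)DH/(nm)}\,\Big\rceil,\qquad B=C\ell^2\sqrt{(1+I)DnmH}.$$
*Then, in every state,*
$$v_\downarrow^{(f)}\ge v_\downarrow-2B,\qquad \overline v^{(f)}\ge\overline v-2B,\qquad v_\uparrow^{(f)}\ge v_\uparrow-2B,$$
*and $\mathrm{loss}(f)\le 2B$.*

## 4 Evaluation

We evaluate the guarantees analytically, first against all policies and then against stationary ones.

### 4.1 The Model of a Rarely Entered Reward State

Fix $d\ge3$ and $0<\varepsilon\le1/8$. One state $z$ has reward $1$. The other $n-1$ states, called *decision states*, have reward $0$.

From $z$, every action stays in $z$ with probability $1-1/d$. From a decision state $i$, action $a$ moves to $z$ with probability $q_{ia}$. In both cases the remaining probability is spread uniformly over the decision states. The $q_{ia}$ are independent. Each is *high*, equal to $(1+\varepsilon)/d$, with probability $1/m$, and otherwise *low*, equal to $1/d$. The intervals are the smallest ones that contain these parameters.

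This is a variant of the construction in [11] with independent rows.

**Theorem 4.** *Let $n,m\ge2$, $D\ge4$ and $H\ge12nmD$. For suitable $d$ and $\varepsilon$, this SBMDP has $D_M\le D$ for all $M\in\mathcal M$, and every policy has loss $\gtrsim\sqrt{DnmH}$.*

So Theorem 1 for independent states is optimal up to the factor $\ell$, and the common error in Theorem 3 is optimal up to $\ell^2$. For $H<12nmD$, the bound of Theorem 1 is already of the order of the trivial bound $H$ or larger. Optimality here refers to the loss against the informed decision maker. We do not claim that Algorithm 1 is the best possible approximation of the Bayes-optimal policy.

### 4.2 Comparison to stationary policies

Take one state and two actions. The first has reward $1/2$, and the reward of the second is $0$ or $1$ with equal probability. A stationary policy that uses the second action with probability $\alpha$ loses $\alpha H/2$ in the worst case and $(1-\alpha)H/2$ in the best case. One of these losses is at least $H/4$. Theorem 3 applies with $D=1$ and $I=0$, and bounds both by $O(\sqrt H\ln^2H)$. Dependence on the history is therefore essential.

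## 5 Conclusions

For independent states, we have determined the worst possible cost of not knowing the MDP up to one logarithmic factor, and posterior sampling attains it without burn-in. If the span is bounded by $D$ throughout the intervals and the horizon is much longer than $Dnm$, the conflict among the worst, average, best and expected values almost disappears for policies with memory.

We have not determined whether the additive term in Theorem 2 is needed for strongly dependent parameters. Nor do our results give a useful approximation of the stochastic multi-scenario problem at horizons shorter than $Dnm$.

## Appendix A: Proofs of the Results

We use two standard concentration results.

First, take $N\ge2$ independent outcomes from a row $\theta$, and a fixed function $Y$ whose range has length at most $\rho$. Let $\hat\theta$ be the empirical distribution and $\hat\sigma^2$ the unbiased sample variance of $Y$. By Bernstein's inequality and [21, Theorem 10], each of the inequalities
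$$|\theta Y-\hat\theta Y|\le\sigma_\theta(Y)\sqrt{\frac{2L}N}+\frac{2\rho L}{3N},\qquad |\sigma_\theta(Y)-\hat\sigma|\le\rho\sqrt{\frac{2L}{N-1}}\tag{2}$$
fails with probability at most $2e^{-L}$.

Second, let $\xi_t$ be martingale differences with $|\xi_t|\le1/\lambda$. With probability at least $1-e^{-\ell}$, for all $j$,
$$\sum_{t<j}\xi_t\le\lambda\sum_{t<j}\mathrm{Var}_t(\xi_t)+\ell/\lambda.\tag{3}$$
This form of Freedman's inequality follows from $e^y\le1+y+y^2$ for $y\le1$ and Ville's inequality.

### A.1 Proof of Lemma 1

A *record* $\omega$ is a sequence of fewer than $T$ actions and outcomes, followed by the decision to stop. There are finitely many records. Fix a state $s$.

**A curve of value vectors.** For $q\in[0,H]$, let $w^q$ be the solution of the Bellman optimality equations with the equation at $s$ replaced by $w^q(s)=q$. It depends only on $\theta_{-s}$. Contraction gives $\|w^q-w^{q'}\|_\infty\le|q-q'|$, and $w^q=v_M$ for $q=v_M(s)$. Put $\epsilon=1/(28T)$. The *grid* consists of the multiples of $\epsilon$ in $[0,H]$, and has at most $29HT$ points.

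Say that an MDP *fits* $\omega$ if (2) holds for each of its rows at $s$ that was played at least twice, and for every grid point $q$. Here we use that row's outcomes in $\omega$, the function $Y=Y_{w^q}$ computed from that MDP, and $\rho=1+\mathrm{sp}(w^q)$.

Suppose the procedure runs in any fixed MDP. Generate the outcomes of each row in advance, and take a union bound over actions, grid points and $N<T$. The probability of producing a record that this MDP does not fit is at most
$$\beta=116\,mHT^2e^{-L}.$$
Put $\delta=1/(3nH^2)$. The choice of $L$ gives $e^{2I}\beta\le\delta^2$.

**The sample fits.** Given $\omega$, the MDPs $M$ and $M'$ are independent and have the same law. So the probability of a record that $M'$ does not fit is at most $\beta\le\delta$.

**The spliced MDP fits.** Let $M''=(\theta_s,\theta'_{-s})$. Given $\omega$, its law is the product of the two posterior marginals.

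Let $Q$ be the product of the prior marginals of $\theta_s$ and $\theta_{-s}$. Write $Pr(\omega)$ and $Q(\omega)$ for the probabilities of $\omega$ when the same procedure runs in an MDP drawn from $Pr$ or from $Q$. In a given MDP, the probability of $\omega$ has the form
$$c(\omega)\,\lambda_\omega(\theta_s)\,\mu_\omega(\theta_{-s}),$$
where $c(\omega)$ accounts for the procedure's own choices. Hence the posterior $Q(\cdot\mid\omega)$ is a product measure. Since $Pr\le e^IQ$, we also have
$$Pr(\cdot\mid\omega)\le e^I\,\frac{Q(\omega)}{Pr(\omega)}\,Q(\cdot\mid\omega).$$
Apply this to both marginals. For every measurable set $E$ of MDPs,
$$\mathbb P[\omega,\ M''\in E]\le e^{2I}\,\frac{Q(\omega)}{Pr(\omega)}\cdot Q(\omega)\,Q(E\mid\omega).$$

The records with $Pr(\omega)<\delta Q(\omega)$ have total probability at most $\delta$. For each other record, let $E$ be the set of MDPs that do not fit it, and sum over these records. The bound $\beta$ holds for every fixed MDP, so it also holds under $Q$. Thus the probability of a record that $M''$ does not fit is at most $\delta+e^{2I}\beta/\delta\le2\delta$.

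**Conclusion.** Summing over $s$, both MDPs fit at every state except with probability $3n\delta=H^{-2}$. Assume that they do, and take $x=(s,a)$ and $N=N(x)$. If $N\le1$, then (1) is trivial, so let $N\ge2$.

The MDPs $M'$ and $M''$ agree outside $s$, so they have the same curve. This curve has a grid vector $w$ within $\epsilon$ of $v_{M'}$. Both $\theta'_x$ and $\theta_x$ satisfy (2) for $Y_w$ with the same data. Therefore
$$\begin{aligned}|\theta'_xY_w-\theta_xY_w|&\le\sigma_{\theta_x}(Y_w)\sqrt{\frac{8L}N}+\frac{4\rho L}{\sqrt{N(N-1)}}+\frac{4\rho L}{3N}\\&\le4\,\sigma_{\theta_x}(Y_w)\sqrt{\frac L{N+1}}+\frac{11\rho L}{N+1}.\end{aligned}$$
Replacing $w$ by $v_{M'}$ changes the left side and $\rho$ by at most $2\epsilon$ each, and the standard deviation by at most $\epsilon$. The total error is at most $28\epsilon L=L/T\le L/(N+1)$. Since $D_{M'}\ge1$, this proves (1). ∎

### A.2 Proof of Theorem 1

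Put $\Lambda=(1+I)D$. If $H<\ell^2\Lambda nm$, the claim follows from $\mathrm{loss}\le H$. So assume $H\ge\ell^2\Lambda nm$. As $\ell\ge2$, this gives $\tau\le H/2+1\le H$.

Fix the start state $s_0$. Let $x_t=(s_t,a_t)$ be the pair played at time $t$, and $\theta_t=(r_t,p_t)$ its true row. Define
$$\Delta_t=v_M(s_t)-\theta_tY_{v_M}\ge0,\qquad R(T)=\mathbb E\sum_{t<T}\Delta_t .$$
By telescoping, the loss from $s_0$ equals
$$\mathbb E\sum_{t\ge0}\gamma^t\Delta_t=\sum_{T\ge1}(1-\gamma)\gamma^{T-1}R(T).\tag{4}$$
Fix $T$, cut the run at time $T$, and take $L$ from Lemma 1. Sums over $k$ range over the phases that start before $T$.

**Counting phases.** Let $\tau_k$ be the length of phase $k$, and $u_k<2$ its final value of $u$. During the phase, $\sum_x\ln(N(x)+1)$ grows by at least $\ln(1+u_k)\ge u_k/2$. Hence
$$\sum_ku_k\le U:=2nm\ln(1+T).$$
At most $U+1$ phases are shorter than $\tau$, and there are at most $K:=T/\tau+U+1$ phases in all.

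**Identities within a phase.** Write $v_k=v_{M_k}$ and $D_k=D_{M_k}$. Let $\mathbb E_k$ denote expectation conditional on $M$, $M_k$ and everything before phase $k$. Inside $\mathbb E_k$, sums run over the times of that phase.

Let $w$ be a vector determined by this conditioning. Optional stopping gives
$$\Big|\mathbb E_k\sum_t\big(w(s_t)-p_t\cdot w\big)\Big|\le\mathrm{sp}(w).\tag{5}$$
Shift $w$ so that its minimum is $0$, and write
$$\mathrm{Var}_{p_t}(w)=\big(p_t\cdot w^2-w(s_t)^2\big)+\big(w(s_t)^2-(p_t\cdot w)^2\big).$$
Applying (5) to $w^2$ gives
$$\mathbb E_k\sum_t\mathrm{Var}_{p_t}(w)\le\mathrm{sp}(w)^2+2\,\mathrm{sp}(w)\,\mathbb E_k\sum_t\big(w(s_t)-p_t\cdot w\big)^+.\tag{6}$$

Put $e_t=v_k(s_t)-\theta_tY_{v_k}$. Since $\pi_k$ is optimal in $M_k$, the number $|e_t|$ is the left side of (1) for $M'=M_k$ and $x=x_t$. Define
$$G_k=\mathbb E_k\sum_t\Delta_t,\qquad F_k=\mathbb E_k\sum_t|e_t|,\qquad \bar u_k=\mathbb E_ku_k .$$
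Let $W=v_M-v_k$ and $c_k=W(s_0)/H\in[-1,1]$. Subtracting the definitions of $\Delta_t$ and $e_t$ gives
$$\Delta_t=e_t+\big(W(s_t)-p_t\cdot W\big)+c_k+\eta_t,\qquad|\eta_t|\le\mathrm{sp}(W)/H.\tag{7}$$
By (5) and $\tau\le H$,
$$G_k\le F_k+2(D_M+D_k)+c_k\,\mathbb E_k\tau_k .$$

Given the observations before phase $k$, the MDPs $M_k$ and $M$ have the same law. Hence $\mathbb E\sum_kc_k=0$ and $\mathbb E\sum_kD_k=\mathbb E\sum_kD_M\le KD$. Only short phases contribute to $\sum_kc_k(\tau_k-\tau)$, so
$$R(T)\le\mathbb E\sum_kF_k+4KD+\tau(U+1).\tag{8}$$
Nothing so far uses the bound on the dependence.

**The error of a phase.** Since $v_k\ge0$, we have $v_k(s_t)-p_t\cdot v_k\le1+|e_t|$. Thus (6) gives
$$\mathbb E_k\sum_t\sigma_{\theta_t}(Y_{v_k})^2\le D_k^2+2D_k(\tau+F_k).\tag{9}$$
Call phase $k$ *good* if (1) holds for all $x$, with $M'=M_k$ and $N=N_k$. In a good phase, the Cauchy–Schwarz inequality gives
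$$F_k\le4\sqrt{L\bar u_k\big(D_k^2+2D_k\tau+2D_kF_k\big)}+12LD_k\bar u_k .$$
Use $\bar u_k\le2$ and the inequality of arithmetic and geometric means to move $F_k$ to the left. This gives
$$F_k\lesssim LD_k+\tau\bar u_k .$$
In any phase, $F_k\le\tau D_k\le2H^2$. Apply Lemma 1 to the procedure that stops when phase $k$ begins. It shows that the event that phase $k$ is not good contributes at most $2$ to $\mathbb E\sum_kF_k$. Therefore (8) yields
$$R(T)\lesssim LDK+\tau U.\tag{10}$$

**Discounting.** Let $j=\lceil T/H\rceil$. Then $L\lesssim j(1+I)\ell$ and $U\lesssim jnm\ell$, so
$$R(T)\lesssim j^2\ell\,\big(\Lambda H/\tau+\Lambda nm\ell+\tau nm\big)\lesssim j^2\ell\sqrt{\Lambda nmH}.$$
Under the geometric weights in (4), the mean of $j^2$ is at most $5$. This proves the theorem. ∎

### A.3 Proof of Theorem 2

As before, we may assume $H\ge\ell^2Dnm$, so that (4)–(9) hold. Take $L=5\ln(8nmHT)$. Now call phase $k$ good if the following hold for the data of every row with $N=N_k(x)\ge2$:

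- the true row satisfies (2) for $Y_{v_M}$;
- the true row satisfies the first inequality of (2) for the indicator of each outcome;
- the sampled row satisfies (2) for $Y_{v_k}$.

Given $M$, the first two conditions concern fixed functions. The third has the same probability as the first. So phase $k$ fails to be good with probability at most $nmT(4n+8)e^{-L}\le H^{-2}$.

Fix a row in a good phase, with true, sampled and empirical versions $\theta=(r,p)$, $\theta'$ and $\hat\theta$. The second condition says that $|\hat\theta(o)-\theta(o)|\lesssim\sqrt{\theta(o)L/N}+L/N$ for each outcome $o$. Let $Y$ be any function whose range has length at most $2D$. Centering $Y$ at $\theta Y$ and summing over outcomes gives
$$|\hat\theta Y-\theta Y|\lesssim\sigma_\theta(Y)\sqrt{\frac{nL}N}+\frac{nDL}N,\qquad\sigma_{\hat\theta}(Y)^2\lesssim\sigma_\theta(Y)^2+\frac{nD^2L}N.\tag{11}$$
As in [16], split the error as
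$$(\theta'-\theta)Y_{v_k}=(\theta'-\hat\theta)Y_{v_k}+(\hat\theta-\theta)Y_{v_M}-(\hat\theta-\theta)(Y_{v_M}-Y_{v_k}).$$
Bound the first term by (2) and the second part of (11). Bound the second by (2) and $\sigma_\theta(Y_{v_M})\le\sigma_\theta(Y_{v_k})+\sqrt{\mathrm{Var}_p(W)}$. Bound the third by the first part of (11). Together,
$$|e_t|\lesssim\sigma_{\theta_t}(Y_{v_k})\sqrt{\frac L{N+1}}+\sqrt{\frac{nL\,\mathrm{Var}_{p_t}(W)}{N+1}}+\frac{nDL}{N+1}.$$
This also holds trivially for $N\le1$.

From (5) and (7) we get $|c_k|\,\mathbb E_k\tau_k\le G_k+F_k+4D$. Using (7) again,
$$\mathbb E_k\sum_t|W(s_t)-p_t\cdot W|\le2G_k+2F_k+6D.$$
So (6) gives $\mathbb E_k\sum_t\mathrm{Var}_{p_t}(W)\lesssim D^2+D(G_k+F_k)$. With (9) and Cauchy–Schwarz,
$$F_k\lesssim\sqrt{L\bar u_k(D^2+D\tau+DF_k)}+\sqrt{nL\bar u_k\big(D^2+D(G_k+F_k)\big)}+nLD\bar u_k .$$
By the inequality of arithmetic and geometric means, there is an absolute constant $C'$ with
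$$F_k\le\tfrac12G_k+C'\big(LD+\tau\bar u_k+nLD\bar u_k\big).$$
Insert this into (8), treat the other phases as before, and move $R(T)/2$ to the left. We obtain
$$R(T)\lesssim LDK+\tau U+nLDU.$$
The new term is $\lesssim j^2\ell^2Dn^2m$, and (4) finishes the proof. ∎

### A.4 Proof of Corollary 1

Here $H=T$. The regret is at most $T$, so we may assume the same lower bounds on $H$ as in the two proofs above.

We use the comparison of discounted and average values from [22]. Normalize $h=h_M$ to have minimum $0$, so that $g_M+h(s)=\max_a(r_{sa}+p_{sa}\cdot h)$. The discounted Bellman operator does not increase the vector $g_MH+h$, and does not decrease $g_MH+h-\mathrm{sp}(h)$. So $v_M$ lies between these two vectors. In particular, $\mathrm{sp}(v_M)\le2\,\mathrm{sp}(h)$ and $v_M\ge g_MH-\mathrm{sp}(h)$.

Now sum the identity
$$r_t=\big(v_M(s_t)-p_t\cdot v_M\big)+\frac{p_t\cdot v_M}{H}-\Delta_t$$
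over $t<T$. The regret is at most $R(T)+3\,\mathbb E\,\mathrm{sp}(h_M)\le R(T)+2D$. The bounds on $R(T)$ with $j=1$ give both claims. ∎

### A.5 Proof of Theorem 3

The mixture $Pr'$ has dependence at most $I+\ln3\le I+2$. Put $\Lambda=(3+I)D$. If $H<\ell^2\Lambda nm$, then $B\ge H$ for large $C$ and there is nothing to prove. Assume otherwise. Define
$$y_t=b_t+\gamma v_\downarrow(s_{t+1})-v_\downarrow(s_t).$$
Then $y_t\ge-D$ and $\Phi_j=\sum_{t<j}\gamma^ty_t$.

**The worst case.** Fix any opponent. The coins have the same expectations as the rewards, so we may count coins. If the switch never happens, then $\sum_t\gamma^tb_t\ge v_\downarrow(s_0)-B$. If it happens at time $j$, then $\Phi_j\ge-B-D$, and $\pi_\downarrow$ afterwards earns at least $\gamma^jv_\downarrow(s_j)$ in conditional expectation. Hence $v_\downarrow^{(f)}\ge v_\downarrow-B-D\ge v_\downarrow-2B$.

**The switch is unlikely under $Pr'$.** Consider Algorithm 1 without the guard, in an MDP drawn from $Pr'$. Take $T=\lceil\ell H\rceil$, and define $L$, $U$ and $K$ as in A.2, with $I+2$ in place of $I$. Then $\ell\lesssim U\le K$ and $T\le\tau K$. Moreover,
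$$Z:=LDK+\tau U\lesssim\ell^2\sqrt{\Lambda nmH}.$$
By Lemma 1, all phases are good except with probability $T/H^2$.

For $t$ in phase $k$, let $\tilde v_k=v_k-\min v_k$ and define
$$\xi_t=\theta_tY_{v_k}-Y_{v_k}(b_t,s_{t+1}),\qquad\zeta_t=p_t\cdot\tilde v_k^2-\tilde v_k(s_{t+1})^2 .$$
These are martingale differences, bounded by $D$ and $D^2$. The conditional variance of $\zeta_t$ is at most $4D^2\,\mathrm{Var}_{p_t}(v_k)$. Assume that all phases are good, and that (3) holds for $\xi$ with $\lambda=1/(D+\tau)$ and for $\zeta$ with $\lambda=1/(8D^2)$.

Put $F=\sum_{t<T}|e_t|$ and $V=\sum_{t<T}\sigma_{\theta_t}(Y_{v_k})^2$. The calculation behind (6) and (9) shows that
$$\mathrm{Var}_{p_t}(v_k)\le\zeta_t+\tilde v_k(s_{t+1})^2-\tilde v_k(s_t)^2+2D(1+|e_t|).$$
Summing and using (3) gives $V\lesssim DK(D+\tau)+DF$. By (1) and Cauchy–Schwarz, $F\le4\sqrt{LUV}+12LDU$. These two inequalities give $F\lesssim Z$. Then (3) gives, for every $j\le T$,
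$$\sum_{t<j}\xi_t\le\frac V{D+\tau}+\ell(D+\tau)\lesssim Z.$$

The vector $w_k=v_k-v_\downarrow$ is nonnegative and has span at most $2D$. We have
$$y_t=-\xi_t-e_t+w_k(s_t)-\gamma w_k(s_{t+1})\ge-\xi_t-|e_t|+w_k(s_t)-w_k(s_{t+1}).$$
The last two terms telescope within each phase. So every prefix sum of $y_0,\dots,y_{T-1}$ is at least $-C''Z$, for an absolute constant $C''$. For $1\le j\le T$, summation by parts writes $\Phi_j$ as a convex combination of these prefix sums. For $j>T$, we have $\Phi_j\ge\Phi_T-\gamma^TH\ge\Phi_T-1$. Thus, for large $C$, the switch happens with probability at most $T/H^2+2e^{-\ell}\lesssim\ell/H$.

**The other three objectives.** The guard therefore costs $\lesssim\ell$ in expectation. By Theorem 1, the loss of $f$ under $Pr'$ is $\lesssim\ell\sqrt{\Lambda nmH}$. The loss in each MDP is nonnegative, so the loss under each of the three components of $Pr'$ is at most three times this amount. These components give the claims for $\mathrm{loss}(f)$, for $\overline v^{(f)}$, and for $v_\uparrow^{(f)}\ge v^{(f)}_{M_\uparrow}$. ∎

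### A.6 Proof of Theorem 4

Take $d=D-1$ and $J=\lfloor H/(12n)\rfloor\ge md$, and let $\varepsilon=\frac18\sqrt{md/J}$. In every $M\in\mathcal M$, the state $z$ has the largest value and is reached from any state within $d$ expected steps. Hence $D_M\le1+d=D$.

**The cost of a wrong action.** Let $M$ be in the support of $Pr$. Let $\Gamma$ be $v_M(z)$ minus the mean value of the decision states, and let $\bar q\le2/d$ be the mean of $\max_aq_{ia}$ over the decision states. The Bellman equations give
$$\Gamma=1+\gamma(1-1/d-\bar q)\,\Gamma,$$
so $\Gamma\ge1/(1/H+3/d)\ge d/4$. Playing a low action in a state that has a high one therefore gives $\Delta_t=\gamma\varepsilon\Gamma/d\ge\varepsilon/8$.

**The number of wrong actions.** Start in a decision state. Fix a policy, a decision state $i$, and the parameters of all other states. Let $\mathbb P_a$ be the law of the run when only action $a$ is high at $i$, and $\mathbb P_0$ its law when none is. Let $N_a$ count the plays of $a$ during the first $J$ visits to $i$.

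On the run up to the end of these visits, the chain rule gives
$$\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_a)\le\frac{2\varepsilon^2}{d}\,\mathbb E_0N_a .$$
Since $\sum_aN_a=J$, the inequalities of Pinsker and Jensen bound the total variation distance, averaged over $a$, by $\sqrt{J\varepsilon^2/(md)}=1/8$. The events $N_a>J/2$ are disjoint. So the average over $a$ of $\mathbb P_a[N_a>J/2]$ is at most $1/m+1/8\le5/8$.

Successive decision states are uniform, and they are at most $3$ steps apart in conditional expectation. So the $J$-th visit to $i$ has expected time at most $3Jn\le H/4$. By Markov's inequality, it occurs by time $H$ with probability at least $3/4$. Hence, on average over $a$, there is probability at least $1/8$ that $J/2$ or more low actions are played at $i$ by time $H$.

**Summation.** For each $a$, the probability that exactly $a$ is high at $i$ is at least $1/(em)$. Also, $\gamma^t\ge1/4$ for $t\le H$. Summing over $i$ in (4) gives
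$$\mathrm{loss}\ \ge\ (n-1)\cdot\frac1e\cdot\frac18\cdot\frac J2\cdot\frac14\cdot\frac\varepsilon8\ \gtrsim\ n\sqrt{mdJ}\ \gtrsim\ \sqrt{DnmH}.\qquad∎$$
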